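# How Well Can Regions of Heterogeneity Be Found Efficiently? A Sharp $\sqrt\beta$ Threshold for Small Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

Judges, doctors and other decision-makers may agree on most cases and differ on a few. To locate those cases, Lim et al. (2021) maximize an expected conditional covariance over groups of decision-makers and regions of probability at least $\beta$. Their guarantee assumes a planted two-group model. We ask how much of it can survive without that model, for a finite, fully known distribution and unrestricted, possibly randomized regions. For every $\beta\le 1/40$, we give a randomized polynomial-time algorithm that attains a fraction $\sqrt\beta-\varepsilon$ of the optimum. Using the recently announced Unique Games Theorem, we show that attaining $\sqrt\beta+\varepsilon$ is NP-hard. The published 2-to-1 Games Theorem alone gives NP-hardness beyond $\sqrt{2\beta/(1+\beta)}$. For all $\beta\le1/2$, the algorithm and the lower bounds match up to an absolute constant. The lower bounds hold even when the region to be found is a decision tree of depth two and its heterogeneity is bounded away from zero.

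## 1 Introduction

Variation between decision-makers is often local. Doctors may treat most patients alike and part ways only when kidney function is poor, and judges may differ only on one type of charge. An analyst who wants to find such cases faces a circular problem. The region is easy to find once the two camps of decision-makers are known, and the camps are easy to find once the region is known.

Lim et al. (2021) turn this into the maximization of a causal objective $Q(S,G)$ over a group $G$ of agents and a region $S$ with $\mathbb P(S)\ge\beta$. Their algorithm alternates between $S$ and $G$. They bound the error of its first iteration when the agents form two groups that agree outside one region and differ in a fixed direction inside it. They leave open what can be guaranteed when the disagreement has no such structure, whether by their algorithm or by any other.

We answer this question exactly for small regions, on finite context spaces with randomized regions allowed. In Section 2, we state the problem and our two theorems. In Section 3, we give an algorithm whose approximation ratio is arbitrarily close to $\sqrt\beta$ when $\beta\le1/40$, and is of order $\sqrt\beta$ for all $\beta\le 1/2$. In Section 4, we construct populations of agents on which any ratio above $\sqrt\beta$ is NP-hard, given the Unique Games Theorem. Related work and limitations follow, and the appendix contains the proofs.

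A closed form is perhaps unexpected. The problem contains Grothendieck's bilinear optimization problem, whose threshold is the reciprocal of Grothendieck's constant (Raghavendra and Steurer, 2009). For small regions that constant disappears, because the Gaussian rounding step can be made lossless.

Our results concern worst-case computation. They do not conflict with the guarantee of Lim et al. under their assumptions, or with their experiments. We do not determine the exact threshold for every $\beta$. At the value $\beta=1/4$ used in their clinical studies, our bounds are $0.28$ and $0.5$.

## 2 Heterogeneity from a Computational Perspective

### 2.1 Notation

An *instance* is a table of rational probabilities for a context $X\in\mathcal X$, an agent $A\in\mathcal A$ and a decision $Y\in\{0,1\}$, with $\mathcal X$ and $\mathcal A$ finite. We write $\mathbb E_x$ for the average over contexts and $\mathbb E_{x,x'}$ for the average over two independent contexts. Let
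$$C(x,a)=\operatorname{Cov}(Y,\mathbf 1\{A=a\}\mid X=x),\qquad\text{so that}\quad \sum_a C(x,a)=0 .$$

A *region* is a vector $s\in[0,1]^{\mathcal X}$, and its mass is $|s|=\mathbb E_x s_x$. A fractional entry includes that share of the cases with context $x$, as when $x$ is a cell of a continuous feature space. Our algorithm splits at most one context. It splits none if the contexts are equally likely and $\beta|\mathcal X|$ is an integer.

We encode a grouping $G:\mathcal A\to\{0,1\}$ by $g=2G-1$. The objective of Lim et al., the mean of $\operatorname{Cov}(Y,G(A)\mid X)$ over the region, is then
$$Q(s,G)=\frac{F(s,g)}{2|s|},\qquad F(s,g)=\mathbb E_x\Big[s_x\sum_a C(x,a)g_a\Big].$$
Let $Q^*$ be its maximum over all $G$ and all $s$ with $|s|\ge\beta$. An algorithm has *ratio* $\alpha$ if, on every instance, it returns a feasible pair with $Q\ge\alpha Q^*$ with probability at least $2/3$.

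Alternating maximization from the whole space has no positive ratio. Take two randomly assigned agents who always disagree, each choosing $Y=1$ on half of the contexts. Then $Q^*=1/4$ for $\beta\le1/2$. Both agents have zero overall bias, so the population version of Algorithm 1 of Lim et al. sets $G\equiv1$ and stops at value $0$.

### 2.2 The Approximation Threshold

Let $Z$ be standard normal, and define
$$r=\mathbb P(Z\ge1)\approx0.1587,\qquad \kappa=\tfrac2\pi\ln(1+\sqrt2)\approx0.5611,$$
$$\alpha(\beta)=\max\big\{\min(\sqrt\beta,\,r),\ \kappa\min(\sqrt\beta,\,\tfrac12)\big\}.$$
Since $r^2>1/40$, we have $\alpha(\beta)=\sqrt\beta$ for $\beta\le1/40$. Also, $\alpha(\beta)\ge0.56\sqrt\beta$ for $\beta\le1/4$, and $\alpha(\beta)\ge0.39\sqrt\beta$ for $\beta\le1/2$.

**Theorem 1 (Algorithm).** *For every rational $\beta\in(0,1/2]$ and every $\varepsilon>0$, there is a randomized polynomial-time algorithm with ratio $\alpha(\beta)-\varepsilon$.*

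The lower bound starts from a labeling problem. A *$d$-to-1 game* consists of a distribution on the edges $e=(u,v)$ of a bipartite multigraph, together with maps $\pi_e:[dk]\to[k]$ under which every point has $d$ preimages. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(u))=\ell(v)$. The *value* of the game is the largest probability with which a labeling satisfies a random edge.

**Statement $\mathrm H_d$.** *For every $\eta>0$ there is a $k$ for which it is NP-hard to distinguish $d$-to-1 games of value at least $1-\eta$ from those of value at most $\eta$.*

Statement $\mathrm H_2$ is the 2-to-1 Games Theorem (Dinur et al., 2018; Khot, Minzer and Safra, 2018). Statement $\mathrm H_1$ is the Unique Games Conjecture of Khot (2002), for which a proof appears in a recent preprint (OpenAI, 2026). We treat both cases together, so that the dependence on that preprint is explicit.

**Theorem 2 (Hardness).** *Let $\beta\in(0,1)$ be rational, $\varepsilon>0$ and $d\in\{1,2\}$, and assume $\mathrm H_d$. Put*
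$$B_d=\sqrt{1+\frac{1-\beta}{d\beta}} .$$
*There is a constant $c>0$, depending only on $\beta,\varepsilon,d$, for which it is NP-hard to distinguish the following two kinds of instances, both with $\mathbb E[Y\mid X]\equiv1/2$:*

1. *Some grouping and some set $S$ with $\mathbb P(S)=\beta$ have $Q(S,G)\ge(B_d-\varepsilon)c$. The set $S$ is a decision tree that branches on one categorical feature and then tests one binary feature.*
2. *$Q^*\le(1+\varepsilon)c$.*

Since $1/B_1=\sqrt\beta$ and $1/B_2=\sqrt{2\beta/(1+\beta)}$, we obtain our main result.

**Corollary 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\beta\le1/40$ be rational. The supremum of the ratios attainable in randomized polynomial time lies between $\sqrt\beta$ and $\sqrt{2\beta/(1+\beta)}$. Given $\mathrm H_1$, it equals $\sqrt\beta$.*

**Interpretation:** An analyst searching for the most contested 1% of cases can be promised essentially 10% of the optimal objective, and no more. The obstacle is not a lack of data or a poor model of $\mathbb E[Y\mid X]$, since the algorithm is handed the whole distribution. Nor does it help to compete only with simple regions while being free to output complicated ones.

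### 2.3 The Role of Overlap

An attractive feature of the objective is that it does not require every agent to see every context. This generality has a computational cost. We measure the failure of overlap by
$$M=\mathbb E_x\sum_a\frac{\mathbb P(a\mid x)^2}{\mathbb P(a)},$$
which equals $1$ under random assignment.

**Proposition 4.** *(i) With probability at least $1/2$, a feasible pair with $Q\ge Q^*-\varepsilon$ can be found in time $2^{O(M/(\beta\varepsilon^2))}$ times a polynomial in the input size. (ii) Every instance can be converted into one with uniformly random assignment in which all values of $Q$ are divided by $|\mathcal A|$.*

By (ii), random assignment does not change the threshold. By (i), however, bounded $M$ makes the problem easy to approximate whenever $Q^*$ is bounded away from zero. The constant $c$ in Theorem 2 does not depend on the size of the instance. Without overlap, therefore, the hardness extends to heterogeneity of non-vanishing size.

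## 3 Finding a Region with the Optimal Ratio

For $g\in[-1,1]^{\mathcal A}$, let $T(g)=\max_{|s|=\beta}F(s,g)$. This maximum is computed by sorting the contexts. Scaling a region down does not change $Q$, and $T$ is convex, so
$$F^*:=\max_{g\in[-1,1]^{\mathcal A}}T(g)=2\beta Q^*.$$
It therefore suffices to find a good grouping.

### 3.1 A Vector Relaxation

A *vector solution* consists of unit vectors $\mathbf e$ and $\mathbf g_a$, and vectors $\mathbf s_x$, such that
$$\|\mathbf s_x\|^2\le p_x:=\langle\mathbf s_x,\mathbf e\rangle,\qquad \mathbb E_xp_x=\beta .$$
Its value is $\mathbb E_x\sum_aC(x,a)\langle\mathbf s_x,\mathbf g_a\rangle$. We write
$$\mathbf s_x=p_x\mathbf e+\mathbf w_x,\qquad \mathbf g_a=m_a\mathbf e+\mathbf u_a,\qquad \mathbf w_x,\mathbf u_a\perp\mathbf e .$$
Then $p_x\in[0,1]$, $\|\mathbf w_x\|^2\le p_x(1-p_x)$ and $\|\mathbf u_a\|^2=1-m_a^2$. To control the mass of the rounded region, we need the vectors $\mathbf w_x$ to be nearly orthogonal on average.

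**Lemma 5 (Decorrelation).** *There is a procedure that, given $\theta$ and $\delta\in(0,1/2)$, solves at most $\delta^{-O(1/\delta^2)}$ convex programs. If $\theta\le F^*$, it returns a vector solution of value at least $\theta$ with $\mathbb E_{x,x'}|\langle\mathbf w_x,\mathbf w_{x'}\rangle|\le\sqrt\delta$.*

### 3.2 Rounding without Loss

The usual rounding takes signs of Gaussians on both sides, which distorts inner products. If contexts are instead selected at one standard deviation, the distortion can be undone exactly.

**Lemma 6.** *For any finite family of unit vectors $\mathbf z_i$, there are jointly Gaussian standard normals $Z_i$ such that, for all $i,j$,*
$$\mathbb E\big[\operatorname{sign}(Z_i)\,\mathbf 1\{Z_j\ge1\}\big]=r\langle\mathbf z_i,\mathbf z_j\rangle,\qquad |\mathbb E Z_iZ_j|\le|\langle\mathbf z_i,\mathbf z_j\rangle| .$$

We apply this lemma to objects that keep means and fluctuations apart. A *profile* is a family of numbers $\gamma_a,q_x$ and vectors $V_a,W_x$ with
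$$|\gamma_a|+\|V_a\|\le1,\qquad \|W_x\|\le\min(q_x,1-q_x),\qquad\mathbb E_xq_x=\beta .$$

**Lemma 7 (Rounding a profile).** *For every profile there is a random pair $(s,g)\in[0,1]^{\mathcal X}\times[-1,1]^{\mathcal A}$ with*
$$\mathbb Es_x=q_x,\qquad \mathbb E[s_xg_a]=\kappa\big(\gamma_aq_x+\langle V_a,W_x\rangle\big),\qquad|\operatorname{Cov}(s_x,s_{x'})|\le r^{-2}|\langle W_x,W_{x'}\rangle| .$$
*If $\|W_x\|\le r$ for all $x$, the same holds with $1$ in place of $\kappa$.*

### 3.3 Splitting the Relaxation into Two Profiles

We cannot round the vectors $\mathbf s_x$ directly. They share the direction $\mathbf e$, so the mass of the region would fluctuate. Rounding the means and the fluctuations separately, and keeping the better result, would lose the sharp constant. The following identity avoids both problems.

**Lemma 8 (Decomposition).** *Let $\beta\le1/2$ and $0<b\le\min(\sqrt\beta,1/2)$. For every vector solution there are two profiles such that, for all $x$ and $a$,*
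$$\frac12\sum_{i=1}^2\big(\gamma^i_aq^i_x+\langle V^i_a,W^i_x\rangle\big)=b\,\langle\mathbf s_x,\mathbf g_a\rangle .$$
*Both satisfy $\|W^i_x\|\le b$ and $|\langle W^i_x,W^i_{x'}\rangle|\le|\langle\mathbf w_x,\mathbf w_{x'}\rangle|$.*

When $\sqrt\beta\le r$, we can take $b=\sqrt\beta$ and round both profiles without loss. This is the source of the condition $\beta\le1/40$.

> **Algorithm A.** For each guess $\theta$ of $F^*$ on a geometric grid:
>
> 1. Compute a vector solution by Lemma 5, and split it by Lemma 8.
> 2. Choose one of the two profiles uniformly, and round it to $(s,g)$ by Lemma 7.
> 3. Put each agent $a$ in $G$ independently with probability $(1+g_a)/2$.
> 4. Discard $s$, and take the mass $\beta$ of contexts with the largest $\operatorname{Cov}(Y,G(A)\mid X=x)$.
>
> Repeat steps 2–4 a total of $\lceil4/\varepsilon\rceil$ times for each guess. Return the best pair found.

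Step 4 is the region update of Lim et al. Algorithm A can thus serve as an initialization for their method, since further exact alternations cannot lower the objective.

## 4 Constructing Hard Populations of Agents

The lower bound rests on a coincidence of moments. Let $y\in\{\pm1\}$ have mean $\sqrt\beta$, and let $z\in\{0,1\}$ have mean $\beta$. Then $y$ and $z/\sqrt\beta$ have the same mean and variance. The first is bounded by $1$, while the second equals $1/\sqrt\beta$ on a set of mass $\beta$.

We index agents by strings of $y$'s and contexts by strings of $z$'s. Decisions are arranged so that the conditional covariance of a grouping is, up to scaling and slight smoothing, its multilinear polynomial with $z/\sqrt\beta$ substituted for $y$. A grouping that reads one coordinate then produces a region of height about $1/\sqrt\beta$. A grouping with no influential coordinate is sensitive only to the first two moments, so it remains essentially bounded by $1$. The game makes it hard to choose influential coordinates consistently.

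**Construction:** Fix rationals $m\in(0,1)$ and $\lambda>0$ with
$$\rho:=\lambda\sqrt{d(1-m^2)\beta(1-\beta)}<1 .$$
Given a $d$-to-1 game, draw the following independently:

- an edge $e=(u,v)$ and a uniform sign $t$;
- a string $z\in\{0,1\}^{dk}$ with independent coordinates of mean $\beta$;
- a string $y\in\{\pm1\}^k$ with independent coordinates of mean $m$.

Set $X=(u,z)$ and $A=(v,y,t)$. Let $Y=1$ with probability $\frac12\big(1+tJ_e(z,y)/\Lambda\big)$, where
$$J_e(z,y)=\prod_{j=1}^k\Big(1+\lambda(y_j-m)\sum_{i\in\pi_e^{-1}(j)}(z_i-\beta)\Big),\qquad\Lambda=(1+2d\lambda)^k .$$
Since $|J_e|\le\Lambda$, this defines a rational instance. It has polynomial size for fixed $k$, and $\mathbb E[Y\mid X]\equiv1/2$.

**Proposition 9 (Completeness).** *If a labeling $\ell$ satisfies a random edge with probability at least $1-\eta$, then $S=\{(u,z):z_{\ell(u)}=1\}$ has mass $\beta$, and some grouping has*
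$$4\Lambda\,Q(S,G)\ge m+(1-\eta)\rho\sqrt{1-m^2}\sqrt{\frac{1-\beta}{d\beta}} .$$

**Proposition 10 (Soundness).** *For every $\varepsilon>0$ there is an $\eta>0$, depending on $\varepsilon,\beta,m,\lambda,d$ but not on $k$, such that games of value at most $\eta$ give $4\Lambda Q^*\le1+\varepsilon$.*

## 5 Related Work

**Regions of Heterogeneity:** The objective, its causal identification and the two best-response updates are due to Lim et al. (2021). Bonvini, Kennedy and Keele (2023) study statistical limits for subgroup identification with a binary treatment, where no grouping must be found. We know of no earlier worst-case approximation guarantee or hardness result stated for the objective studied here.

**Grothendieck-Type Problems:** Alon and Naor (2006) approximate the unconstrained cut norm within the factor $\kappa$, using the rounding of Krivine (1977). Shrinking such a solution to mass $\beta$ can lose a factor of order $\beta$. Raghavendra and Steurer (2009) prove Unique Games hardness at $1/K_G$, where $K_G$ is Grothendieck's constant. That bound transfers to our problem but does not decrease with $\beta$. Sharp thresholds for several related problems are surveyed by Khot and Naor (2012). Bhattiprolu, Lee and Naor (2021) treat general convex constraint sets, with guarantees expressed through type and cotype rather than sharp constants.

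**Exact Simulation of Inner Products:** The closest precedent for Lemma 6 is the two-bit simulation of quantum correlations by Regev and Toner (2009). The idea of choosing a rounding whose inverse correlation function has a nonnegative power series is theirs, building on Krivine. Their orthant protocol gives a comparable identity with selection probability $1/8$. We use a one-dimensional threshold, which has the larger probability $r$ and a short analysis.

**Cardinality Constraints:** Raghavendra and Tan (2012) handle global size constraints by reducing average correlation, following Barak, Raghavendra and Steurer (2011). Lemma 5 serves the same purpose, and its proof is an energy increment in the style of Frieze and Kannan (1999). Proposition 4(i) is the exhaustive sampling method of Arora, Karger and Karpinski (1999).

**Dictatorship Tests:** Our reduction follows the long-code framework of Khot et al. (2007), with signed weights as in Raghavendra and Steurer (2009). It uses the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010). The ingredients specific to the constant $\sqrt\beta$ are the moment matching between two differently biased cubes and the decomposition in Lemma 8.

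## 6 Discussion

For small regions, the best worst-case guarantee for the objective of Lim et al. is $\sqrt\beta$, under the assumptions of Corollary 3. A guarantee of near-optimality therefore needs some further restriction. Their planted model is one such restriction. Good overlap together with a non-vanishing effect is another.

Two limitations remain. First, the running time of Algorithm A includes a factor exponential in a power of $1/(\beta\varepsilon)$, so we do not propose it as a practical method.

Second, the exact threshold for larger regions is open, and the formula $\sqrt\beta$ must eventually fail. Given a matrix $B$, list each row with both signs as equally likely contexts of total mass $2\beta$, and give the remaining mass a zero row. List each column with both signs as agents. After scaling, this is an instance, as in Proposition 4(ii), and $Q^*$ is proportional to $\max_{g\in\{\pm1\}^n}\|Bg\|_1$. Given $\mathrm H_1$, the hardness result of Raghavendra and Steurer then rules out ratios above $1/K_G<0.6$. So $\sqrt\beta$ is unattainable for $0.36\le\beta\le1/2$, and it would be interesting to locate the transition.

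# Appendix

Section A proves the algorithmic results, Section B proves the lower bound, and Section C proves Proposition 4. As is customary for semidefinite rounding, we ignore the numerical errors in solving convex programs and sampling Gaussians, which can be made exponentially small in polynomial time.

## A Proofs for the Algorithm

### A.1 Proof of Lemma 5

Let $\Gamma_{xx'}=\langle\mathbf s_x,\mathbf s_{x'}\rangle$. Define the energy of a vector solution as the squared Euclidean norm
$$\|(p,\Gamma)\|^2=\mathbb E_xp_x^2+\mathbb E_{x,x'}\Gamma_{xx'}^2\in[0,2].$$
We search a tree whose nodes are compact convex sets of Gram matrices. The root consists of all vector solutions of value at least $\theta$. Empty nodes are discarded.

At a nonempty node, find a solution of minimum energy. Let $\Sigma$ be the positive semidefinite operator on $L^2(\mathbb P_X)$ with kernel $\langle\mathbf w_x,\mathbf w_{x'}\rangle$. Its trace is at most $1$. If its largest eigenvalue is at most $\delta$, return the solution. In that case
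$$\mathbb E_{x,x'}\langle\mathbf w_x,\mathbf w_{x'}\rangle^2=\operatorname{tr}\Sigma^2\le\delta,$$
and Cauchy–Schwarz gives the required bound.

Otherwise, let $f$ be a top eigenfunction with $\mathbb E_xf_x^2=1$. For each $t\in\sqrt\delta\,\mathbb Z\cap[-2,2]$, create a child by adding the constraint
$$\|\mathbb E_x[f_x\mathbf s_x]-t\mathbf e\|^2\le\delta/4,$$
which is linear in the Gram matrix.

**The tree is shallow:** The quantity
$$\|\mathbb E_x[f_x\mathbf w_x]\|^2=\mathbb E_{x,x'}[f_xf_{x'}\Gamma_{xx'}]-(\mathbb E_x[f_xp_x])^2$$
exceeds $\delta$ at the parent's minimizer and is at most $\delta/4$ throughout each child. It is $\sqrt5$-Lipschitz in $(p,\Gamma)$, because $|\mathbb E_x[f_xp_x]|\le1$. Every point of a child is therefore at squared distance at least $9\delta^2/80$ from the parent's minimizer.

If $z_0$ is the minimum-norm point of a convex set, then $\|z\|^2\ge\|z_0\|^2+\|z-z_0\|^2$ for all $z$ in that set. So the minimum energy rises by at least $9\delta^2/80$ at each level, and the depth is $O(1/\delta^2)$. This bounds the number of programs.

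**The search succeeds:** Suppose $\theta\le F^*$, and let $(s^*,g^*)$ be optimal with $|s^*|=\beta$ and $g^*\in\{\pm1\}^{\mathcal A}$. The solution $\mathbf s_x=s^*_x\mathbf e$, $\mathbf g_a=g^*_a\mathbf e$ lies in the root. If it lies in a node that branches, it lies in the child whose $t$ is nearest to $\mathbb E_x[f_xs_x^*]\in[-1,1]$. This path of nonempty nodes is finite, so some node returns a solution. ∎

### A.2 Proof of Lemma 6

For standard normals $Z,Z'$ with correlation $\rho$, put
$$H(\rho)=\frac1r\,\mathbb E[\operatorname{sign}(Z)\mathbf 1\{Z'\ge1\}]=\frac2r\,\mathbb P(Z\ge0,Z'\ge1)-1 .$$
The function $H$ is odd and continuous, and $H(1)=1$. By Plackett's identity, the derivative in $\rho$ of the last probability is the bivariate normal density at $(0,1)$. Hence
$$H'(\rho)=\frac{1}{\pi r\sqrt{1-\rho^2}}\exp\Big(-\frac1{2(1-\rho^2)}\Big)>0 .$$
Let $K=H^{-1}:[-1,1]\to[-1,1]$. On $(-1,1)$ it satisfies $K'=\Theta(K)$, where
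$$\Theta(\rho)=\frac1{H'(\rho)}=\pi r\,\exp\Big(\frac12+\frac12\sum_{n\ge1}\Big(1-\frac1n\Big)\rho^{2n}\Big).$$
All Taylor coefficients of $\Theta$ are nonnegative. This is where the choice of threshold $1$ is used.

By induction, $K^{(n)}=\Theta_n(K)$, where $\Theta_1=\Theta$ and $\Theta_{n+1}=\Theta_n'\Theta$. Each $\Theta_n$ is a power series with nonnegative coefficients that converges on $(-1,1)$. Thus $K$ and all its derivatives are nonnegative on $[0,1)$. By Bernstein's theorem on absolutely monotone functions, $K$ equals its Taylor series there. Since $K$ is odd and continuous with $K(1)=1$,
$$K(t)=\sum_{n\text{ odd}}k_nt^n\quad\text{on }[-1,1],\qquad k_n\ge0,\qquad\sum_nk_n=1 .$$

By the Schur product theorem, $\big(K(\langle\mathbf z_i,\mathbf z_j\rangle)\big)_{ij}$ is a correlation matrix. Let $(Z_i)$ be centered Gaussian with this covariance. The first claim is $H(K(t))=t$, and the second is $|K(t)|\le|t|$. ∎

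### A.3 Proof of Lemma 7

Let $\mathbf z_a$ and $\mathbf z_x$ be unit vectors in the directions of $V_a$ and $W_x$, chosen arbitrarily when the vector is zero. Write $R_x=\|W_x\|$. We use Gebelein's inequality: if $Z,Z'$ are jointly Gaussian standard normals, the correlation between a function of $Z$ and a function of $Z'$ is at most $|\mathbb EZZ'|$ in absolute value.

**The case $R_x\le r$ for all $x$:** Take the Gaussians of Lemma 6, and set $g_a=\gamma_a+\|V_a\|\operatorname{sign}(Z_a)$. The variables
$$\frac{R_x}r\mathbf 1\{Z_x\ge1\}\qquad\text{and}\qquad1-\frac{R_x}r\mathbf 1\{Z_x\le-1\}$$
take values in $[0,1]$ and have means $R_x$ and $1-R_x$. By Lemma 6 and symmetry, the product of either one with $\operatorname{sign}(Z_a)$ has mean $R_x\langle\mathbf z_a,\mathbf z_x\rangle$.

Since $R_x\le q_x\le1-R_x$, some convex combination $s_x$ of the two has mean $q_x$. Then $\mathbb E[s_xg_a]=\gamma_aq_x+\langle V_a,W_x\rangle$. Moreover, $s_x$ is a function of $Z_x$ with values in an interval of length $R_x/r$. Gebelein's inequality and Lemma 6 give the covariance bound.

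**The general case:** We use Krivine's rounding. Let $t=\ln(1+\sqrt2)$, so that $\sinh t=1$. Map each unit vector $\mathbf z$ to the unit vector
$$\bigoplus_{n\ge0}(\pm1)^n\sqrt{\frac{t^{2n+1}}{(2n+1)!}}\;\mathbf z^{\otimes(2n+1)},$$
with the minus sign for agents and the plus sign for contexts. Gaussians with the resulting Gram matrix satisfy
$$\mathbb EZ_aZ_x=\sin(t\langle\mathbf z_a,\mathbf z_x\rangle),\qquad|\mathbb EZ_xZ_{x'}|=|\sinh(t\langle\mathbf z_x,\mathbf z_{x'}\rangle)|\le|\langle\mathbf z_x,\mathbf z_{x'}\rangle| .$$
The arcsine formula gives $\mathbb E[\operatorname{sign}(Z_a)\operatorname{sign}(Z_x)]=\kappa\langle\mathbf z_a,\mathbf z_x\rangle$. Set
$$g_a=\kappa\gamma_a+\|V_a\|\operatorname{sign}(Z_a),\qquad s_x=q_x+R_x\operatorname{sign}(Z_x).$$
The two expectations follow directly, and Gebelein's inequality gives the covariance bound. ∎

### A.4 Proof of Lemma 8

**A scalar factorization:** For $m\in[0,1)$ and $p\in[0,1/2]$, define the positive numbers
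$$D=p+b^2-2b^2p,\qquad\Delta=(p-b^2)^2+4b^2p(1-p)=p^2+b^4+2b^2p(1-2p).$$
Expanding both sides verifies the identities
$$\begin{aligned}(1-bm)^2-(m-b)^2&=(1-b^2)(1-m^2),\\ D^2-b^2(p-b^2)^2&=(1-b^2)\Delta,\\ (1-bm)D-b(m-b)(p-b^2)&=(1-b^2)\big((1-2bm)p+b^2\big).\end{aligned}$$
By the first two, $\mu=(m-b)/(1-bm)$ and $\nu=b(p-b^2)/D$ lie in $(-1,1)$. Define vectors in $\ell^2$ by
$$\phi(m)=\frac{\sqrt{1-b^2}}{1-bm}\,(1,\mu,\mu^2,\dots),\qquad\psi(p)=\frac{2b\sqrt{1-b^2}}{D}\,(1,\nu,\nu^2,\dots).$$
Summing the geometric series and using the three identities gives
$$\|\phi(m)\|^2=\frac1{1-m^2},\qquad\|\psi(p)\|^2=\frac{4b^2}\Delta,\qquad\langle\phi(m),\psi(p)\rangle=\frac{2b}{(1-2bm)p+b^2}.\tag{1}$$
The two expressions for $\Delta$ show that $\Delta\ge4b^2p(1-p)$ and $\Delta\ge\max(p,b^2)^2$. Therefore
$$p(1-p)\|\psi(p)\|^2\le1,\qquad\max(p,b^2)\,\|\psi(p)\|\le2b.\tag{2}$$

**The profiles:** Let $\bar p_x=\min(p_x,1-p_x)$, and put
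$$\tilde{\mathbf u}_a=\mathbf u_a\otimes\phi(|m_a|),\qquad\tilde{\mathbf w}_x=\mathbf w_x\otimes\psi(\bar p_x).$$
If $|m_a|=1$, then $\mathbf u_a=0$ and we set $\tilde{\mathbf u}_a=0$. By (1) and (2), all these vectors have norm at most $1$. Define:

| Profile | $\gamma_a$ | $V_a$ | $q_x$ | $W_x$ |
|---|---|---|---|---|
| 1 | $2bm_a$ | $(1-2b\lvert m_a\rvert)\,\tilde{\mathbf u}_a$ | $p_x$ | $\bar p_x\tilde{\mathbf w}_x$ |
| 2 | $0$ | $\tilde{\mathbf u}_a$ | $\beta$ | $b^2\tilde{\mathbf w}_x$ |

Both rows are profiles, since $2b\le1$ and $b^2\le\beta\le1/2$. By (2), in both rows $W_x$ is the tensor product of $\mathbf w_x$ with a vector of norm at most $2b\le 1$. This gives $|\langle W_x,W_{x'}\rangle|\le|\langle\mathbf w_x,\mathbf w_{x'}\rangle|$. It also gives $\|W_x\|\le b$, because $\|\mathbf w_x\|\le1/2$.

Finally, by (1), the sum of $\gamma_aq_x+\langle V_a,W_x\rangle$ over the two profiles is
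$$2bm_ap_x+\big((1-2b|m_a|)\bar p_x+b^2\big)\langle\tilde{\mathbf u}_a,\tilde{\mathbf w}_x\rangle=2b\big(m_ap_x+\langle\mathbf u_a,\mathbf w_x\rangle\big)=2b\langle\mathbf s_x,\mathbf g_a\rangle.\qquad∎$$

### A.5 Proof of Theorem 1

Assume $F^*>0$ and $\varepsilon<\alpha(\beta)$, since otherwise the empty group suffices.

**Correcting the mass:** We claim that for every region $s$ and every $g\in[-1,1]^{\mathcal A}$,
$$T(g)\ge F(s,g)-\frac{\big||s|-\beta\big|}{\beta}F^*.\tag{3}$$
By scaling and the symmetry $g\mapsto-g$, we have $|F(s',g)|\le|s'|F^*/\beta$ whenever $|s'|\ge\beta$.

If $|s|\ge\beta$, replace $s$ by $\beta s/|s|$. This changes $F$ by at most $(|s|-\beta)F^*/\beta$. If $|s|<\beta$, replace $s$ by $s+\frac{\beta-|s|}{1-|s|}(1-s)$. The region $1-s$ has mass $1-|s|\ge\beta$, so this changes $F$ by at most $(\beta-|s|)F^*/\beta$. In both cases the new region has mass $\beta$, which proves (3).

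**Guessing the value:** The number $F^*\le1$ is rational with polynomial bit length. A geometric grid of polynomial size therefore contains some $\theta\in[(1-\varepsilon/4)F^*,F^*]$. Apply Lemma 5 with this $\theta$ and $\delta=(\varepsilon r\beta/4)^4$.

**Rounding:** There are two options. We can use Lemma 8 with $b=\min(\sqrt\beta,r)$ and the lossless case of Lemma 7, or with $b=\min(\sqrt\beta,1/2)$ and the general case. Choose the option that attains $\alpha(\beta)$. Only Gram matrices are needed, and their entries involve geometric series with closed forms. The pair $(s,g)$ from step 2 satisfies
$$\mathbb E[s_xg_a]=\alpha(\beta)\langle\mathbf s_x,\mathbf g_a\rangle,\qquad\text{so}\qquad\mathbb EF(s,g)\ge\alpha(\beta)\theta .$$
Under each profile, $|s|$ has mean $\beta$ and variance at most $r^{-2}\sqrt\delta$. Hence $\mathbb E\big||s|-\beta\big|\le\delta^{1/4}/r=\varepsilon\beta/4$, and (3) gives
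$$\mathbb E\,T(g)\ge(\alpha(\beta)-\varepsilon/2)F^*.$$
By convexity of $T$, rounding $g$ to signs in step 3 preserves this bound. Since $T\le F^*$ always, each trial has $T\ge(\alpha(\beta)-\varepsilon)F^*$ with probability at least $\varepsilon/2$. All $\lceil4/\varepsilon\rceil$ trials fail with probability at most $\exp(-2)<1/3$. ∎

## B Proofs for the Lower Bound

### B.1 The Objective on the Constructed Instances

Define
$$\chi_j=\frac{y_j-m}{\sqrt{1-m^2}},\qquad\zeta_i=\frac{z_i-\beta}{\sqrt{\beta(1-\beta)}},\qquad\xi_{e,j}=\frac1{\sqrt d}\sum_{i\in\pi_e^{-1}(j)}\zeta_i .$$
Then $J_e=\prod_j(1+\rho\chi_j\xi_{e,j})$. For fixed $e$, each of the vectors $\chi$ and $\xi_e$ has independent coordinates of mean $0$ and variance $1$, bounded by a constant that does not depend on $k$.

Given a grouping $g$, let $g_v(y)=\frac12\big(g(v,y,1)-g(v,y,-1)\big)\in[-1,1]$. Expand it in the orthonormal monomials as $g_v=\sum_{I\subseteq[k]}\hat g_v(I)\prod_{j\in I}\chi_j$, so that $\sum_I\hat g_v(I)^2\le1$. Put
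$$P_v(\xi)=\sum_I\rho^{|I|}\hat g_v(I)\prod_{j\in I}\xi_j,\qquad h(u,z)=\mathbb E_{e\mid u}P_v(\xi_e),$$
where $e=(u,v)$ is a random edge at $u$. Orthonormality gives $\mathbb E_y[g_v(y)J_e(z,y)]=P_v(\xi_e)$. Since $\mathbb E[Y\mid X]=1/2$,
$$F(s,g)=\mathbb E\big[(Y-\tfrac12)s_Xg_A\big]=\frac{\mathbb E[sh]}{2\Lambda},\qquad\text{so}\qquad4\Lambda\,Q(s,G)=\frac{\mathbb E[sh]}{|s|}.\tag{4}$$

### B.2 Proof of Proposition 9

Take $g(v,y,t)=t\,y_{\ell(v)}$. Then $P_v(\xi)=m+\rho\sqrt{1-m^2}\,\xi_{\ell(v)}$. The event $z_{\ell(u)}=1$ has probability $\beta$ given any edge $e$. Given $e$ and this event, the mean of $\xi_{e,\ell(v)}$ is $\sqrt{(1-\beta)/(d\beta)}$ if $e$ is satisfied, and $0$ otherwise. Averaging over $e$ in (4) proves the claim. ∎

### B.3 An Invariance Lemma

The influence of coordinate $j$ on a multilinear polynomial is the sum of the squared coefficients of the monomials containing $j$. We use Theorem 2.1 of Mossel, O'Donnell and Oleszkiewicz (2010), which states the following. Take a multilinear polynomial of degree $n$ and variance $1$, with all influences at most $\tau$. Evaluate it on independent variables of mean $0$, variance $1$ and third absolute moment at most $c_3$. Its distribution function is then uniformly within $O(nc_3^{1/3}\tau^{1/(8n)})$ of the one obtained from independent standard normals.

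**Lemma 11.** *For $\rho\in(0,1)$, $\delta>0$ and $c_0<\infty$, there is a $\tau>0$ with the following property. Let $P(\xi)=\sum_I\rho^{|I|}a_I\prod_{j\in I}\xi_j$ have $\sum_Ia_I^2\le1$ and all influences at most $\tau$. Let $\xi$ and $\chi$ each have independent coordinates of mean $0$ and variance $1$, bounded by $c_0$. Then $|\mathbb E\varphi(P(\xi))-\mathbb E\varphi(P(\chi))|\le\delta$ for every 1-Lipschitz $\varphi$.*

*Proof.* Choose $n$ with $\rho^n\le\delta/4$, and delete the monomials of degree above $n$. This changes each expectation by at most $\delta/4$. Let $\sigma^2\le1$ be the variance of what remains. If $\sigma\le\delta/4$, both truncated expectations are within $\delta/4$ of $\varphi(a_\emptyset)$, and we are done.

Otherwise, dividing by $\sigma$ gives influences at most $16\tau/\delta^2$. By the cited theorem, the two distribution functions of the truncated polynomial differ by at most some $\omega$, where $\omega\to0$ as $\tau\to0$, uniformly in the number of variables. By Chebyshev's inequality, they also differ by at most $t^{-2}$ at distance $t$ from their common mean. Their $L^1$ distance is thus at most $4\sqrt\omega$, and this bounds the difference of the expectations of $\varphi$. Choose $\tau$ so that $4\sqrt\omega\le\delta/2$. ∎

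### B.4 Proof of Proposition 10

Let $\delta=\varepsilon\beta/2$, take $\tau$ from Lemma 11, and let $c_\rho=\max_{n\ge1}n\rho^{2n}$. Fix any grouping. The influences of $P_v$ sum to at most $c_\rho$. Hence the set $L_v$ of coordinates with influence above $\tau$ has at most $c_\rho/\tau$ elements. Write $P_v=P_v^0+P_v^1$, where $P_v^0$ collects the monomials that avoid $L_v$.

**Bounding the low-influence part:** The function $P_v^0(\chi)$ is the expectation of $g_v$ after resampling every coordinate in $L_v$, and every other coordinate independently with probability $1-\rho$. It therefore lies in $[-1,1]$. All influences of $P_v^0$ are at most $\tau$, so Lemma 11 gives, for every edge $e$,
$$\mathbb E_z\big(P_v^0(\xi_e)-1\big)_+\le\delta.\tag{5}$$

**Bounding the influential part:** Fix $u$, and let
$$\theta_u=\max_{i\in[dk]}\mathbb P_{e\mid u}\big(\pi_e(i)\in L_v\big).$$
Expand $P_v^1(\xi_e)=\sum_{I\subseteq[dk]}c_e(I)\prod_{i\in I}\zeta_i$. A monomial of degree $n$ in $\xi_e$ becomes $d^n$ monomials of degree $n$ in $\zeta$, each scaled by $d^{-n/2}$. Distinct monomials in $\xi_e$ produce disjoint families. Thus $\sum_I|I|c_e(I)^2\le c_\rho$.

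Also, $c_e(I)=0$ unless $\pi_e(i)\in L_v$ for some $i\in I$. For a random edge at $u$, this event has probability at most $|I|\theta_u$. By orthonormality and Cauchy–Schwarz,
$$\mathbb E_z\big(\mathbb E_{e\mid u}P_v^1(\xi_e)\big)^2=\sum_I\big(\mathbb E_{e\mid u}c_e(I)\big)^2\le\sum_I|I|\,\theta_u\,\mathbb E_{e\mid u}c_e(I)^2\le c_\rho\theta_u.\tag{6}$$

Now label each $u$ by a maximizer in the definition of $\theta_u$. Label each $v$ by a uniform element of $L_v$, or arbitrarily if $L_v$ is empty. A random edge is satisfied with probability at least $(\tau/c_\rho)\mathbb E_u\theta_u$. If the game has value at most $\eta$, it follows that
$$\mathbb E_u\theta_u\le c_\rho\eta/\tau.\tag{7}$$

**Combining the bounds:** By convexity,
$$(h-1)_+\le\mathbb E_{e\mid u}\big(P_v^0(\xi_e)-1\big)_++\big|\mathbb E_{e\mid u}P_v^1(\xi_e)\big| .$$
So (5)–(7) give $\mathbb E(h-1)_+\le\delta+c_\rho\sqrt{\eta/\tau}$. This is at most $\varepsilon\beta$ when $\eta\le\tau\delta^2/c_\rho^2$, a bound that does not involve $k$. For every region with $|s|\ge\beta$, equation (4) then gives
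$$4\Lambda\,Q(s,G)\le1+\frac{\mathbb E(h-1)_+}\beta\le1+\varepsilon.\qquad∎$$

### B.5 Proof of Theorem 2

The maximum of $m+\sqrt{1-m^2}\sqrt{(1-\beta)/(d\beta)}$ over $m\in(0,1)$ is $B_d$, attained at $m=1/B_d$. Choose a rational $m$ near $1/B_d$, and a rational $\lambda$ with $\rho$ just below $1$, so that the bound of Proposition 9 exceeds $B_d-\varepsilon$ for all small $\eta$.

Next choose such an $\eta$ that is also small enough for Proposition 10. Finally, take $k$ from $\mathrm H_d$ and set $c=1/(4\Lambda)$. The construction runs in polynomial time. It maps games of value at least $1-\eta$ to instances of the first kind, and games of value at most $\eta$ to instances of the second kind. The region in Proposition 9 branches on $u$ and then tests $z_{\ell(u)}$, as claimed. ∎

## C Proof of Proposition 4

**(i)** Let $g^*$ be an optimal grouping, and let $h^*(x)=\sum_aC(x,a)g_a^*$. Draw $n=\lceil2M/(\beta\varepsilon^2)\rceil$ agents $a_1,\dots,a_n$ independently from the law of $A$, and put
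$$\hat h(x)=\frac1n\sum_{i=1}^n\frac{C(x,a_i)}{\mathbb P(a_i)}\,g^*_{a_i}.$$
This is unbiased for $h^*(x)$. Since $|C(x,a)|\le\mathbb P(a\mid x)$, the mean of $\|\hat h-h^*\|^2_{L^2(\mathbb P_X)}$ is at most $M/n$. With probability at least $1/2$, we therefore have $\|\hat h-h^*\|\le\varepsilon\sqrt\beta$.

On that event, Cauchy–Schwarz gives $|\mathbb E_x[s_x(\hat h(x)-h^*(x))]|\le\varepsilon\beta$ for every region of mass $\beta$. The best such region $\hat s$ for $\hat h$ then satisfies $F(\hat s,g^*)\ge F^*-2\varepsilon\beta$, which is a loss of at most $\varepsilon$ in $Q$. The algorithm tries all $2^n$ values of $(g^*_{a_i})_{i\le n}$, pairs each resulting region with its best grouping, and returns the best pair.

**(ii)** Keep the law of $X$, draw $A$ uniformly and independently of $X$, and set $\mathbb E[Y\mid x,a]=\frac12+C(x,a)$. This is a probability because $|C(x,a)|\le1/4$. Since $\sum_aC(x,a)=0$, the new instance has $\mathbb E[Y\mid X]\equiv1/2$, and its conditional covariances are $C(x,a)/|\mathcal A|$. ∎
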